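\documentclass[oneside,reqno,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\tot}{\tfrac12}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\hz}{\hat\zeta}
\newcommand{\caglad}{c\`agl\`ad}

\begin{document}

\begin{center}
{\LARGE\sc Growth-Rate Maximization under Risk Constraints:\\[1ex]
a Short Proof}\\[3ex]
Claude. Autonomous unpublished manuscript
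\end{center}

\medskip

\begin{quote}
{\bf Abstract:} Pirvu and \v Zitkovi\'c showed that, in an It\^o-process
market with a positive interest rate and an ergodic market price of risk,
long-term growth under a class of convex limits on portfolio return and
volatility is maximized by scaling down the Merton proportion. We give a
short proof of their theorem, for both wealth-dependent and
wealth-independent limits. The wealth of every admissible strategy is
bounded, up to a random constant, by the wealth of a scaled Merton
portfolio, so growth rates need to be computed only for such portfolios.
We correct the value of the optimal rate and the direction of one
inequality in the statement. We also list as a hypothesis a property used
in the original proof, namely that the Merton proportion is \caglad.
\end{quote}

\medskip

{\bf AMS Classification:} 91G10, 60H30, 60G44.

\pagestyle{plain}

\section{Introduction}

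An unconstrained investor maximizes the long-term growth rate
\[
\liminf_{t\to\infty}\tfrac1t\log X(t)
\]
of her wealth $X$ by holding the Merton proportion. Suppose now that she
must respect, at every instant, a limit on a risk measure such as
value-at-risk (VaR). If the limit is a fraction of current wealth (a
\emph{relative} constraint), her actions today have no effect on what she
may do tomorrow. If it is a fixed sum of money (an \emph{absolute}
constraint), the permitted proportions shrink as she gets richer, and it
is no longer evident that she should grow as fast as the current limit
allows. Pirvu and \v Zitkovi\'c \cite{PZ} proved that in an ergodic market
this myopic policy is optimal in both cases. The purpose of this note is
to prove their theorem in a simpler way.

\subsection*{Existing research}
The growth criterion is due to Kelly \cite{Kel} and Breiman \cite{Bre},
and the continuous-time portfolio bears the name of Merton \cite{Mer}.
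Basak and Shapiro \cite{BS} studied a VaR limit on terminal wealth.
Continuously re-evaluated limits were introduced by Cuoco, He and Isaenko
\cite{CHI}, and Pirvu \cite{Pir} solved a logarithmic utility problem
under such a VaR limit with random coefficients. The later work \cite{MPR}
treats power utility and confines itself to relative constraints. We know
of no proof of the absolute case of the growth theorem other than the one
in \cite{PZ}.

Our main tool is the num\'eraire property of growth-optimal portfolios
(Long \cite{Lon}), whose use for pathwise asymptotic optimality goes back
to Algoet and Cover \cite{AC}. Karatzas and Kardaras \cite{KK} developed
it for predictable convex constraints that are the same for all
strategies. This is the situation of the relative case, and \cite{PZ}
also uses a supermartingale argument there. When the constraint depends on
the investor's own wealth, their theory does not apply directly; see
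Kardaras, Ob\l\'oj and Platen \cite{KOP} for what happens under drawdown
constraints.

\subsection*{Contributions of this note}
We let the num\'eraire depend on the competitor. Given an admissible
strategy $\zeta$, let $\hz$ be the projection of the Merton proportion
onto the constraint set \emph{evaluated at the wealth of $\zeta$}. We call
$\hz$ the companion of $\zeta$, and we trade it, although it may violate
the constraint at its own wealth. One application of the Cauchy--Schwarz
inequality shows that $\hz$ is a multiple of the Merton proportion, and
also that $X^\zeta/X^{\hz}$ is dominated by a positive local martingale.
The growth rate of a multiple of the Merton proportion can be read off
from the wealth equation. This settles the absolute and the relative case
together.

The proof consists of five short lemmas, in place of the eighteen
statements of \cite[Section 4]{PZ}. We never estimate the volatility of a
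competing strategy. The size and compactness of the constraint sets, and
the time-change argument for arbitrary admissible strategies, therefore
play no role (compare \cite[Lemma 4.2, Proposition 4.3, Lemma 4.10]{PZ}).
The separation argument for the projection and the case analysis for the
scaling factors (\cite[Proposition 4.5, Lemma 4.12]{PZ}) are each replaced
by an inequality of a few lines.

Several ideas are taken from \cite{PZ}: the candidate policies, the
collinearity of the projection with the Merton proportion, and the
construction of one candidate by a stochastic differential equation whose
Lipschitz bound comes from convexity. The vector $\hz(t)$ also occurs
there, in a comparison of drifts. The calculation in Lemma
\ref{lem:compare} is the standard num\'eraire calculation
\cite[Section 2.2]{KK}. All of these are proved below; no result of
\cite{PZ} or \cite{KK} is assumed.

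\subsection*{Organization and conventions}
Section \ref{sec:model} sets up the model. Section \ref{sec:main} states
the theorem and explains why the printed statement has to be corrected.
Section \ref{sec:analysis} contains the proof. References to \cite{PZ} are
to its arXiv version. Vectors are columns, \caglad\ means left-continuous
with finite right limits, and statements about processes hold for all
$t\ge0$, almost surely.

\section{Model Description and Problem Formulation}\label{sec:model}

\subsection{The financial market}
Let $W$ be an $m$-dimensional Brownian motion on a filtered probability
space satisfying the usual conditions. A bond pays interest at the constant
rate $r>0$, and $n$ stocks have prices
\[
dS_i(t)=S_i(t)\Big((r+\mu_i(t))\,dt+\sum_{j=1}^m\sigma_{ij}(t)\,dW_j(t)\Big),
\qquad i=1,\dots,n.
\]

\begin{assumption}\label{ass:reg}
The processes $\mu$ and $\sigma$ are adapted and \caglad, and $\sigma(t)$
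has rank $n$ for every $t$. The \emph{Merton proportion}
$\zeta_M=(\sigma\sigma^T)^{-1}\mu$ is \caglad.
\end{assumption}

At time $t$ we equip $\R^n$ with the inner product
$\ip\xi\eta=\xi^T\sigma(t)\sigma(t)^T\eta$ and its norm $\nm\cdot$,
omitting $t$ from the notation. A \emph{projection} is a nearest point for
this norm, that is, for the metric $d_{\sigma(t)}$ of \cite{PZ}. A vector
$\zeta$ of proportions has excess return
$\zeta^T\mu(t)=\ip\zeta{\zeta_M(t)}$ and volatility $\nm\zeta$. The size
of the market price of risk,
\[
\lambda(t)=\nm{\zeta_M(t)},
\]
is \caglad\ and hence locally bounded.

\subsection{Trading strategies and wealth}
A \emph{portfolio} is a progressively measurable $\R^n$-valued process
$\zeta$ with $\int_0^t(|\zeta^T\mu|+\nm\zeta^2)\,ds<\infty$ for all $t$.
From a fixed initial wealth $X(0)>0$ it generates the continuous, strictly
positive wealth process
\begin{equation}\label{eq:wealth}
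X^\zeta(t)=X(0)\exp\Big(\int_0^t\big(r+\ip\zeta{\zeta_M}
-\tot\nm\zeta^2\big)\,ds+\int_0^t\zeta^T\sigma\,dW\Big).
\end{equation}

\subsection{The ergodic assumption}

\begin{assumption}\label{ass:erg}
For every continuous $\varphi:[0,\infty)\to[0,\infty)$ with
$\sup_\ell\varphi(\ell)/(1+\ell^2)<\infty$, the limit
\[
Z(\varphi)=\lim_{t\to\infty}\frac1t\int_0^t\varphi(\lambda(s))\,ds
\]
exists and is finite, a.s. It may be random.
\end{assumption}

\subsection{Portfolio constraints}

\begin{definition}\label{def:fh}
A \emph{constraint} is a pair $(f,h)$ of the following kind. The function
$f:\R\times[0,\infty)\to\R$ is $C^1$, convex, strictly decreasing in its
first argument and strictly increasing in its second. Moreover
$f(0,0)<0$, and for some $\kappa_1,\kappa_2,\kappa_3>0$,
\begin{equation}\label{eq:coercive}
f(u,v)\ge\kappa_1v^2-\kappa_2u-\kappa_3 .
\end{equation}
The function $h:(0,\infty)\to(0,\infty]$ is of one of two types.
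\begin{itemize}
\item[(A)] \emph{Relative:} $h$ is a finite constant.
\item[(B)] \emph{Absolute:} $h\circ\exp$ is convex and, for some $x_0>0$,
$h=\infty$ on $(0,x_0]$, while on $(x_0,\infty)$ the function $h$ is
finite, $C^1$ and strictly decreasing, with limit $\infty$ at $x_0$ and
limit $0$ at $\infty$.
\end{itemize}
\end{definition}

In both cases $h$ is continuous as a map into $[0,\infty]$. Put
$h(\infty)=\lim_{x\to\infty}h(x)=\inf h$ and
\[
F(t,x)=\big\{\zeta\in\R^n:\
f\big(\ip\zeta{\zeta_M(t)},\nm\zeta\big)\le h(x)\big\},
\qquad x\in(0,\infty],
\]
so that $F(t,\infty)=\bigcap_{0<x<\infty}F(t,x)$. A portfolio $\zeta$ is
\emph{admissible}, written $\zeta\in\cA$, if
$\zeta(t)\in F(t,X^\zeta(t))$ for all $t$, a.s. The problem is to find an
element of $\cA$ whose growth rate is a.s.\ at least that of any other.

For instance, a limit of $w>0$ units of money on the VaR over a horizon
$\tau$, at the standard normal quantile $z>0$, corresponds to
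$f(u,v)=z\sqrt\tau\,v-\tau(r+u-\tot v^2)$ and
$h(x)=-\log\big((1-w/x)^+\big)$.

\section{Main results}\label{sec:main}

For $\ell\in(0,\infty)$ and $c\in[0,\infty)$, let $g(\ell,c)$ be the unique
positive solution $g$ of
\[
f(g\ell^2,g\ell)=c
\]
(see Subsection \ref{sub:proj}), and put $g(\ell,c)=\infty$ if $\ell=0$ or
$c=\infty$. Define
\[
\beta(\ell,c)=\min\big(1,g(\ell,c)\big),\qquad
\delta(\ell)=\beta(\ell,h(\infty)),
\]
and
\begin{equation}\label{eq:Gamma}
\Gamma=r+Z(\psi),\qquad\text{where }\
\psi(\ell)=\ell^2\big(\delta(\ell)-\tot\delta(\ell)^2\big).
\end{equation}

\begin{theorem}[{\cite[Theorem 3.1]{PZ}}, corrected]\label{thm:main}
Let Assumptions \ref{ass:reg} and \ref{ass:erg} hold, and let $(f,h)$ be as
in Definition \ref{def:fh}. Then $\delta:[0,\infty)\to(0,1]$ is continuous
and depends only on $f$ and $h(\infty)$, and the following statements hold.
\begin{enumerate}
\item {\bf Absolute constraints.} In case {\rm(B)} there are $(0,1]$-valued
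processes $\beta^*$ and $\beta^\infty$ such that $\zeta^*=\beta^*\zeta_M$
and $\zeta^\infty=\beta^\infty\zeta_M$ have the following properties.
\begin{enumerate}
\item Both are \caglad\ portfolios, with strictly positive wealth processes
$X^*$ and $X^\infty$ given by \eqref{eq:wealth}.
\item $\zeta^\infty(t)$ is the unique projection of $\zeta_M(t)$ onto
$F(t,\infty)$.
\item $\zeta^*(t)$ is the unique projection of $\zeta_M(t)$ onto
$F(t,X^*(t))$.
\item Both belong to $\cA$, and
\[
\lim_{t\to\infty}\frac{\log X^*(t)}t
=\lim_{t\to\infty}\frac{\log X^\infty(t)}t=\Gamma,\quad\text{a.s.}
\]
\item $\beta^*(t)=\beta\big(\lambda(t),h(X^*(t))\big)$ and
$\beta^\infty(t)=\delta(\lambda(t))=\beta(\lambda(t),0)$.
\item For every $\zeta\in\cA$,
\[
\liminf_{t\to\infty}\frac{\log X^\zeta(t)}t\le\Gamma,\quad\text{a.s.}
\]
\end{enumerate}
\item {\bf Relative constraints.} In case {\rm(A)} the unique projection of
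$\zeta_M(t)$ onto the wealth-independent constraint set is
$\zeta^r(t)=\delta(\lambda(t))\zeta_M(t)$, and $\zeta^r\in\cA$. Write $X^r$
for its wealth. For every $\zeta\in\cA$,
\[
\liminf_{t\to\infty}\frac{\log X^\zeta(t)}t
\le\lim_{t\to\infty}\frac{\log X^r(t)}t=\Gamma,\quad\text{a.s.},
\]
and for every finite stopping time $\bar\tau$ the expectation
\[
\EE\big[\log X^\zeta(\bar\tau)-\log X^r(\bar\tau)\big]
\]
is well defined and lies in $[-\infty,0]$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:corr}
The statement in \cite{PZ} has three misprints: the labels (A) and (B) are
interchanged, the explicit formulas for $\zeta^*$ and $\zeta^\infty$ lack
the factor $\zeta_M$, and the cases with $g=\infty$ are not singled out.
Three further corrections are needed.
\begin{enumerate}
\item[(i)] The optimal rate is printed with $\ell^2\delta(\ell)$ in place of
$\psi(\ell)$. This omits the term $-\tot\nm\zeta^2$ of \eqref{eq:wealth}.
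\item[(ii)] The inequality expressing logarithmic optimality is printed in
the reverse direction.
\item[(iii)] That $\zeta_M$ is \caglad\ is asserted in
\cite[Section 2.3.2]{PZ} and used in the proof there. It does not follow
from the other hypotheses, since a right limit of $\sigma$ may lose rank,
so we have included it in Assumption \ref{ass:reg}. It holds whenever the
right limits of $\sigma$ have rank $n$.
\end{enumerate}
The example below shows that the theorem is false without any one of these
three corrections.
\end{remark}

\subsection{An explicit example}

\begin{example}
Take $n=m=1$, $\mu\equiv1$ and $f(u,v)=v^2-u-1$. Since
$f(\ell^2,\ell)=-1$, the Merton proportion lies in every constraint set,
$\delta\equiv1$, and $\zeta^*$, $\zeta^\infty$, $\zeta^r$ all equal
$\zeta_M$.

If $\sigma\equiv1$, then
$\log X^{\zeta_M}(t)=\log X(0)+(r+\tot)t+W(t)$. The growth rate is
$r+\tot$, whereas the printed formula gives $r+1$. Also $0\in\cA$ and
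$\EE[\log X^{\zeta_M}(1)-\log X^0(1)]=\tot>0$, contrary to the printed
inequality.

If $\sigma(0)=1$ and $\sigma(t)=\min(t^{1/4},1)$ for $t>0$, then $\sigma$
is \caglad\ and never zero, and Assumption \ref{ass:erg} holds with
$Z(\varphi)=\varphi(1)$. But $\zeta_M(t)=t^{-1/2}$ on $(0,1]$, so the
optimal policies are not \caglad.
\end{example}

\section{Analysis}\label{sec:analysis}

We use two textbook facts.

\begin{itemize}
\item[(F1)] If $N$ is a continuous local martingale with $N(0)=0$, then
$\cE(N)=\exp(N-\tot[N])$ is a positive supermartingale. Consequently
$\sup_t\cE(N)(t)<\infty$ a.s., and $\EE[\cE(N)(\bar\tau)]\le1$ for every
finite stopping time $\bar\tau$.
\item[(F2)] Let $R_1,\dots,R_k$ be continuous semimartingales. Let the
random fields $H_j(t,y)$ be adapted and \caglad\ in $t$ for each $y\in\R$,
with $|H_j(t,y)-H_j(t,y')|\le L(t)|y-y'|$ for a finite, nondecreasing,
adapted process $L$. Then $dY=\sum_jH_j(t,Y(t))\,dR_j(t)$ has a unique
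continuous adapted solution on $[0,\infty)$ for each initial value. This is
\cite[Chapter V, Theorem 7]{Pro}, applied to the operators
$Y\mapsto H_j(\cdot+,Y(\cdot))$.
\end{itemize}

\subsection{The projections onto the constraint sets}\label{sub:proj}
Put $a=-f(0,0)>0$ and $\phi_\ell(b)=f(b\ell^2,b\ell)$ for $b,\ell\ge0$. The
function $\phi_\ell$ is continuous and convex, with $\phi_\ell(0)=-a$. If
$\ell>0$ it tends to $\infty$ by \eqref{eq:coercive}, and so takes each
value $c\in[0,\infty)$ exactly once. Thus $g$ is well defined and positive.
For all $b,\ell\in[0,\infty)$ and $c\in[0,\infty]$, including the cases
where $g=\infty$,
\begin{equation}\label{eq:cross}
\phi_\ell(b)<c\iff b<g(\ell,c),\qquad
\phi_\ell(b)>c\iff b>g(\ell,c).
\end{equation}
In particular, $\beta(\ell,c)$ is the largest $b\in[0,1]$ with
$\phi_\ell(b)\le c$.

\begin{lemma}\label{lem:beta}
The function $\beta:[0,\infty)\times[0,\infty]\to(0,1]$ is continuous, and
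\begin{equation}\label{eq:lip}
0\le\beta(\ell,c')-\beta(\ell,c)\le\frac{c'-c}a
\qquad\text{for }\ell\ge0,\ 0\le c\le c'<\infty .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:cross}, the sets $\{g>b\}$ and $\{g<b\}$ are open, so $g$ and
$\beta$ are continuous. The first inequality is clear. For the second, let
$b=\beta(\ell,c')$ and $\theta=(a+c)/(a+c')$. Convexity gives
$\phi_\ell(\theta b)\le\theta c'-(1-\theta)a=c$. Hence
$\beta(\ell,c)\ge\theta b\ge b-(1-\theta)\ge b-(c'-c)/a$.
\end{proof}

\begin{lemma}\label{lem:proj}
Fix $t$ and $x\in(0,\infty]$, and let
$\hz=\beta(\lambda(t),h(x))\,\zeta_M(t)$. Then $\hz\in F(t,x)$, and
\begin{equation}\label{eq:angle}
\ip{\zeta-\hz}{\zeta_M(t)-\hz}\le0\qquad\text{for all }\zeta\in F(t,x).
\end{equation}
In particular, $\hz$ is the unique projection of $\zeta_M(t)$ onto $F(t,x)$.
\end{lemma}

\begin{proof}
Drop $t$ and write $\beta=\beta(\lambda,h(x))$. The inequality
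$\phi_\lambda(\beta)\le h(x)$ says that $\hz\in F(t,x)$. If $\beta=1$, then
\eqref{eq:angle} is trivial. Otherwise $\lambda>0$ and
$\beta=g(\lambda,h(x))$. Given $\zeta\in F(t,x)$, define $b\in\R$ by
$\ip\zeta{\zeta_M}=b\lambda^2$. The left side of \eqref{eq:angle} equals
$(1-\beta)(b-\beta)\lambda^2$, so we must show that $b\le\beta$, and we may
assume $b>0$. Cauchy--Schwarz gives $b\lambda\le\nm\zeta$. As $f$ increases
in its second argument,
\[
\phi_\lambda(b)=f(b\lambda^2,b\lambda)
\le f\big(\ip\zeta{\zeta_M},\nm\zeta\big)\le h(x),
\]
and $b\le\beta$ follows from \eqref{eq:cross}. Finally, \eqref{eq:angle}
gives $\nm{\zeta-\zeta_M}^2\ge\nm{\zeta-\hz}^2+\nm{\hz-\zeta_M}^2$, which
proves the last claim.
\end{proof}

\subsection{The candidate portfolios}
Set
\[
M(t)=\int_0^t\zeta_M^T\sigma\,dW,\qquad
\Lambda(t)=[M](t)=\int_0^t\lambda^2\,ds,\qquad q(b)=b-\tot b^2 .
\]
On $[0,1]$ the function $q$ is nonnegative and $1$-Lipschitz. If $b$ is a
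progressively measurable process with values in $[0,1]$, then $b\zeta_M$ is
a portfolio, and \eqref{eq:wealth} becomes
\begin{equation}\label{eq:scaled}
\log X^{b\zeta_M}(t)=\log X(0)+rt+\int_0^tq(b)\,d\Lambda+\int_0^tb\,dM .
\end{equation}

\begin{lemma}\label{lem:sde}
In case {\rm(B)} there is a \caglad\ adapted process $\beta^*$, with values
in $(0,1]$, such that the wealth $X^*$ of $\beta^*\zeta_M$ satisfies
$\beta^*=\beta(\lambda,h(X^*))$.
\end{lemma}

\begin{proof}
Let $\tilde h=h\circ\exp$ and $B(t,y)=\beta(\lambda(t),\tilde h(y))$. By
\eqref{eq:scaled} and the continuity of $\beta$, it suffices to solve
\[
dY=r\,dt+q(B(t,Y))\,d\Lambda+B(t,Y)\,dM,\qquad Y(0)=\log X(0),
\]
and to put $\beta^*(t)=B(t,Y(t))$. The field $B$ is adapted and \caglad\ in
$t$, so for (F2) we need only a Lipschitz bound on $B$.

Let $K(t)=1\vee\sup_{s\le t}\phi_{\lambda(s)}(1)$, which is finite because
$\lambda$ is locally bounded. Since $\beta(\lambda(t),c)=1$ for
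$c\ge K(t)$, we have
$B(t,y)=\beta\big(\lambda(t),\tilde h(y)\wedge K(t)\big)$. Let $y_t$ be the
point where $\tilde h$ equals $K(t)$. The function $\tilde h\wedge K(t)$ is
constant to the left of $y_t$, and convex and decreasing to its right, so
it is $|\tilde h'(y_t)|$-Lipschitz. By \eqref{eq:lip}, $B(t,\cdot)$ is
Lipschitz with constant $L(t)=|\tilde h'(y_t)|/a$. This is a continuous
nondecreasing function of $K(t)$, so $L$ is finite, nondecreasing and
adapted.
\end{proof}

\subsection{Transience and growth}

\begin{lemma}\label{lem:growth}
Let $b$ be progressively measurable with values in $[0,1]$. Then
$X^{b\zeta_M}(t)\to\infty$ a.s., and
\[
\lim_{t\to\infty}\frac{\log X^{b\zeta_M}(t)}t=\Gamma
\quad\text{a.s.\ on the event }\{b(t)-\delta(\lambda(t))\to0\}.
\]
\end{lemma}

\begin{proof}
By Assumption \ref{ass:erg}, $\Lambda(t)=O(t)$. Let $N=\int_0^\cdot b\,dM$,
so that $[N]\le\Lambda$. For each rational $\varepsilon>0$, (F1) applied to
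$\pm\varepsilon N$ gives $|N|\le C_\varepsilon+\tot\varepsilon\Lambda$ with
a finite random variable $C_\varepsilon$. Hence $N(t)=o(t)$. As $q\ge0$ and
$r>0$, the first claim follows from \eqref{eq:scaled}.

On the stated event, $q(b(t))-q(\delta(\lambda(t)))\to0$. Using
$\Lambda(t)=O(t)$ again, we get
\[
\int_0^tq(b)\,d\Lambda=\int_0^t\psi(\lambda(s))\,ds+o(t).
\]
The function $\psi$ is continuous and $0\le\psi(\ell)\le\ell^2$, so the
right side is $Z(\psi)t+o(t)$ by Assumption \ref{ass:erg}. Insert this in
\eqref{eq:scaled}.
\end{proof}

\subsection{Optimality}
The \emph{companion} of $\zeta\in\cA$ is the portfolio
\[
\hz(t)=\beta\big(\lambda(t),h(X^\zeta(t))\big)\,\zeta_M(t).
\]

\begin{lemma}\label{lem:compare}
For $\zeta\in\cA$ we have $X^\zeta\le\cE(N)\,X^{\hz}$, where
$N=\int_0^\cdot(\zeta-\hz)^T\sigma\,dW$.
\end{lemma}

\begin{proof}
By \eqref{eq:wealth} and the identity
$\nm\zeta^2-\nm\hz^2=\nm{\zeta-\hz}^2+2\ip{\zeta-\hz}\hz$,
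\[
\log\frac{X^\zeta(t)}{X^{\hz}(t)}
=N(t)-\tot[N](t)+\int_0^t\ip{\zeta-\hz}{\zeta_M-\hz}\,ds .
\]
The integrand is nonpositive by \eqref{eq:angle} with $x=X^\zeta(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part {\rm(1)}]
In both cases, (A) and (B), the assertions about $\delta$ follow from its
definition and Lemma \ref{lem:beta}. In case (B), take $\beta^*$ from Lemma
\ref{lem:sde} and $\beta^\infty=\delta(\lambda)$. Then (a) and (e) hold.
Lemma \ref{lem:proj} gives (b) and (c), and also admissibility, since
$F(t,\infty)\subseteq F(t,X^\infty(t))$.

For any positive process $X$, inequality \eqref{eq:lip} with $c=0$ shows
that
\begin{equation}\label{eq:merge}
\beta\big(\lambda(t),h(X(t))\big)-\delta(\lambda(t))\to0
\quad\text{on }\{X(t)\to\infty\}.
\end{equation}
Lemma \ref{lem:growth} gives $X^\infty$ the growth rate $\Gamma$. It also
gives $X^*(t)\to\infty$, and then, by \eqref{eq:merge}, the growth rate
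$\Gamma$ for $X^*$. This proves (d).

For (f), let $\zeta\in\cA$. On $\{X^\zeta(t)\to\infty\}$ the companion has
growth rate $\Gamma$, by \eqref{eq:merge} and Lemma \ref{lem:growth}. Since
$\sup_tX^\zeta(t)/X^{\hz}(t)<\infty$ by Lemma \ref{lem:compare} and (F1),
we get $\limsup_t\frac1t\log X^\zeta(t)\le\Gamma$ on this event. On its
complement, $X^\zeta$ is bounded along a sequence of times tending to
infinity, so $\liminf_t\frac1t\log X^\zeta(t)\le0<\Gamma$.
\end{proof}

\subsection{The relative constraints}

\begin{proof}[Proof of Theorem \ref{thm:main}, part {\rm(2)}]
Now $h\equiv h(\infty)$. By Lemma \ref{lem:proj},
$\zeta^r=\delta(\lambda)\zeta_M$ is the projection and is admissible. By
Lemma \ref{lem:growth}, its growth rate is $\Gamma$. It is the companion of
every $\zeta\in\cA$, so Lemma \ref{lem:compare} gives
\[
\log X^\zeta-\log X^r\le\log\cE(N)\le\cE(N)-1 .
\]
By (F1), the right side is a.s.\ bounded in $t$, and at $\bar\tau$ it is
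integrable with nonpositive mean. Both claims follow.
\end{proof}

\begin{remark}
The proof uses neither the differentiability of $f$ nor its monotonicity in
the first argument, and \eqref{eq:coercive} serves only to ensure that
$\phi_\ell(b)\to\infty$ as $b\to\infty$ when $\ell>0$. The last sentence of
Assumption \ref{ass:reg} is needed only for Lemma \ref{lem:sde} and for the
right limits in (1)(a). Elsewhere it is enough that $\Lambda$ is finite,
which follows from Assumption \ref{ass:erg}.
\end{remark}

\end{document}
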